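# Gaussian Tails Are the Threshold for Identifying Willingness to Pay from Moments Known up to Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a random coefficients choice model with an independent additive disturbance of unknown distribution, derivatives of choice probabilities at zero give moments of the coefficients up to a scale factor that changes with the order. We determine when the distribution of coefficient ratios, i.e. of willingness to pay, is nevertheless identified. We assume exogenous bounded attributes that vary continuously near zero, a smooth disturbance, a nonzero price coefficient, and nonzero price derivatives of all even orders (or of all odd orders, if the price coefficient has a known sign). Among coefficient distributions with tails of order $\exp(-cr^{\alpha})$, identification holds if and only if $\alpha\geq2$, although $\alpha\geq 1$ is enough for moments to determine a distribution. An integral test settles more general tail classes. When $\alpha<2$, any two mutually absolutely continuous distributions of willingness to pay arise from observationally equivalent binary choice models. With any fixed numbers of alternatives and time stationary periods, the same is true of any two distributions up to an arbitrarily small error in total variation, even if rankings are observed and prices have full support.

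## 1. Introduction

Random coefficients choice models are often used to learn how willingness to pay for an attribute is distributed across consumers. In applications attributes vary over a limited range, and there is little reason to think that the distribution of the additive disturbance is known. It is therefore important to know what can be identified without large support and without specifying that distribution.

Chernozhukov, Fernández-Val, and Newey (2019), henceforth CFN, gave a simple partial answer. When the disturbance is independent of the coefficients, the gradient of a choice probability at zero is proportional to the mean coefficient vector. Likewise the derivatives of order $k$ are proportional to the moments of order $k$. The factor of proportionality is unknown and is different for each $k$. Thus infinitely many unknown constants stand between their result and any distribution.

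In this paper we find how far their result can be taken. Under support, smoothness, and relevance conditions, we show that moments known up to scale determine the joint distribution of coefficient ratios in the class of distributions with Gaussian or thinner tails. No coefficient needs to be constant, to have a known distribution, or to be independent of the others.

Our main result is that the tail condition cannot be weakened. Consider the coefficient vectors $\eta$ with $\mathrm{E}[\exp\psi(c\Vert\eta\Vert)]<\infty$ for some $c>0$, where $\psi(r)$ is nondecreasing, convex in $\log r$, and grows faster than $\log r$. With bounded attributes and the same conditions, the distribution of ratios is identified in this class if and only if
$$
\int_1^\infty \frac{\psi(r)}{r^{3}}\,dr=\infty .
$$
When the integral is finite we construct binary choice models that have exactly the same choice probabilities and any two mutually absolutely continuous distributions of willingness to pay. The familiar test for moments to determine a distribution has $r^2$ in place of $r^3$. Consequently, identification can fail even though both coefficient distributions have moment generating functions that are finite everywhere. These results concern identification over a class. They do not say that every model with thicker tails is unidentified.

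The closest earlier work is Allen and Rehbeck (2020). In a broader class of latent utility models with unknown disturbances, they identify the moments of the coefficients when all moments of one coefficient are known, or when that coefficient is independent of the rest. The distribution then follows if it is determined by its moments. Fox et al. (2012) instead take the disturbance to be logit, and Kashaev (2018) uses a parametric latent index. For the models considered here, our results show that such restrictions are not needed for willingness to pay under Gaussian tails, and that moment determinacy is not enough without them. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) need no tail condition but use regressors with full support. Masten (2018) and Gaillac and Gautier (2021) study tradeoffs between tails and support in linear models, where the scale of the index is observed. The latter paper also treats binary choice under other restrictions.

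Some of our tools are classical. The identification proof cancels the unknown scales by multiplying each of two candidate coefficient vectors by a component of the other, much as an unknown input is cancelled in blind deconvolution (Xu et al., 1995). It is known that powers and products can destroy moment determinacy (Berg, 1988; Lin and Stoyanov, 2015), which suggests where the threshold lies. Counterexamples require much more, because choice probabilities must agree exactly and each factor in the product must have thin tails. We combine a kernel of the type in Ingham (1934) with a factorization of measures, Lemma A3, which is the main technical step.

Sections 2 and 3 give identification results for binary and multinomial choice. Section 4 gives the counterexamples. Section 5 considers panel data and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Binary Choice Model

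We observe a binary choice $Y$ and a vector $X$ of $d\geq2$ attributes, with
$$
Y=1(\eta'X+v\geq0).
$$
We think of the first attribute as the negative of price. The object of interest is the distribution of
$$
W:=(\eta_2,\ldots,\eta_d)'/\eta_1,
$$
the vector of willingness to pay for the other attributes.

**Assumption 1:** *(Independence) $X$, $\eta$, and $v$ are mutually independent.*

**Assumption 2:** *(Support) The support of $X$ contains an open set whose closure contains the origin.*

A *structure* $(\eta,v)$ is a pair of distributions for $\eta$ and $v$. With $G(u):=\Pr(v\geq-u)$, its choice probability is $P(x)=\mathrm{E}[G(\eta'x)]$. Two structures are *observationally equivalent* if their choice probabilities agree on the support of $X$. A feature is *identified* in a class if it is the same for any two observationally equivalent structures in that class. Objects belonging to a second structure carry a tilde.

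There is a reason for focusing on ratios. If $S>0$ is an independent random variable, then $(\eta,v/S)$ and $(S\eta,v)$ give the same choices. This is the confounding of scale and taste heterogeneity discussed by Hess and Rose (2012). It changes the distribution of $\eta$, and in general its correlation matrix, but leaves $W$ unchanged.

Let $\Vert\cdot\Vert$ be the maximum norm. A *tail function* is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(e^u)$ is convex in $u$ and $\psi(r)/\log r\to\infty$ as $r\to\infty$. We say that $\eta$ has *$\psi$-tails* if
$$
\mathrm{E}[\exp\psi(c\Vert\eta\Vert)]<\infty\quad\text{for some }c>0 .
$$
This condition does not depend on the units of $\eta$, and it implies that all moments exist. Define
$$
I(\psi):=\int_1^\infty\psi(r)r^{-3}dr .
$$
We call an order $k\geq 1$ *relevant* if $\partial_{x_1}^kP(0)\neq0$.

**Assumption 3:** *(Smoothness and Relevance) $G$ has bounded derivatives of every order, and either (a) $\eta_1>0$ almost surely and every odd order is relevant, or (b) $\eta_1\neq0$ almost surely and every even order is relevant.*

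Relevance is a property of the observed choice probability. Similar conditions appear in Fox et al. (2012) and Allen and Rehbeck (2020). Part (a) accommodates disturbances that are symmetric about zero, for which no even order is relevant.

The moment formula of CFN can be written as
$$
\partial_s^kP(s\theta)\big|_{s=0}=G^{(k)}(0)\,\mathrm{E}[(\theta'\eta)^k],\qquad\theta\in\mathbb{R}^d .
$$
For relevant $k$ it identifies $\mathrm{E}[(\theta'\eta)^k]/\mathrm{E}[\eta_1^k]$. This is a moment of $W$ in a population reweighted by $\eta_1^k$, so each order refers to a different population. Nevertheless the unweighted distribution can be recovered.

**Theorem 1:** *If Assumptions 1 and 2 hold and $I(\psi)=\infty$, then the distribution of $W$ is identified among structures that have $\psi$-tails and satisfy Assumption 3.*

To see why, take two observationally equivalent structures, with $\eta$ and $\tilde\eta$ independent. Cross multiplying the identified ratios gives, for relevant $k$,
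$$
\mathrm{E}[(\theta'\tilde\eta_1\eta)^k]=\mathrm{E}[(\theta'\eta_1\tilde\eta)^k]. \tag{2.1}
$$
No unknown scale remains, and the coefficient ratios of $\tilde\eta_1\eta$ and $\eta_1\tilde\eta$ are still $W$ and $\tilde W$. The cost is that moments must now determine the distribution of a product. A product of two variables with Gaussian tails has exponential tails, which is just enough.

**Example 1:** *(Logit and Probit) If $v$ is standard logistic or standard normal and $\eta_1>0$, then Assumption 3(a) holds. If a constant is added to $v$, then Assumption 3(b) holds for all but countably many values of the constant whenever $\eta_1\neq0$, because $G$ is analytic and not a polynomial. Gaussian coefficients, as in Hausman and Wise (1978), have $\psi$-tails for $\psi(r)=r^2$. In the second case Theorem 1 therefore identifies their ratio distribution among all sub-Gaussian alternatives, without knowledge of the form of either distribution. The ratios themselves need not have any moments.*

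## 3. Multinomial Choice Models

Now there are $J\geq2$ alternatives with attributes $x=(x^1,\ldots,x^J)$, and the agent chooses the largest of
$$
U_j=\eta'x^j+v_j,\qquad(j=1,\ldots,J).
$$
The components of $v=(v_1,\ldots,v_J)$ may be dependent. We assume that ties have probability zero and let $p_j(u):=\Pr(u_j+v_j\geq u_l+v_l;\ l=1,\ldots,J)$. Under Assumption 1 the choice probabilities are
$$
P_j(x)=\mathrm{E}[p_j(\eta'x^1,\ldots,\eta'x^J)].
$$
Here an order $k$ is relevant if some $k$th order partial derivative of some $P_j$ with respect to the first attributes $(x_1^1,\ldots,x_1^J)$ is nonzero at $x=0$.

**Assumption 4:** *(Multinomial Choice) Each $p_j$ has bounded derivatives of every order, and either (a) $\eta_1>0$ almost surely and every odd order is relevant, or (b) $\eta_1\neq0$ almost surely and every even order is relevant.*

**Theorem 2:** *If Assumptions 1 and 2 hold and $I(\psi)=\infty$, then the distribution of $W$ is identified among multinomial structures that have $\psi$-tails and satisfy Assumption 4.*

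The proof uses the choice model only to obtain equation (2.1). The argument thus applies to other models that deliver moments up to scale.

## 4. Nonidentification Beyond Gaussian Tails

Theorems 1 and 2 use only derivatives at one point. One might hope to allow thicker tails by using the choice probabilities on the whole support. The next result shows that this cannot be done.

**Theorem 3:** *Suppose that $I(\psi)<\infty$. Let $0<M<\infty$, and let $Q$ and $\tilde Q$ be any two mutually absolutely continuous distributions on $\mathbb{R}^{d-1}$. Then there are two binary choice structures, with $\psi$-tails and symmetric disturbances and satisfying Assumption 3(a), such that $W\sim Q$, $\tilde W\sim\tilde Q$, and*
$$
P(x)=\tilde P(x)\quad\text{for all }\Vert x\Vert\leq M .
$$

For example, willingness to pay can be $N(100,1)$ in one structure and $N(-100,1)$ in the other. The ratio $\mathrm{E}[\eta_2]/\mathrm{E}[\eta_1]$ identified by CFN is necessarily the same in both. We can also take $Q$ and $\tilde Q$ to have the same two support points, so the failure is not caused by thick tails of $W$.

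Theorem 3 leaves open whether more alternatives, relevance of every order, or a price with large support would restore identification. They do not.

**Theorem 4:** *Suppose that $I(\psi)<\infty$. Let $J\geq2$, $0<M<\infty$, $\epsilon>0$, and let $Q$ and $\tilde Q$ be any two distributions on $\mathbb{R}^{d-1}$. Then there are two multinomial structures, with $\psi$-tails and satisfying both (a) and (b) of Assumption 4, such that:*

*i) the distributions of $W$ and $\tilde W$ are within $\epsilon$ of $Q$ and $\tilde Q$, respectively, in total variation;*

*ii) the ranking of the $J$ alternatives has the same distribution in both structures at every $x$ with $|x_l^j|\leq M$ for all $j$ and all $l\geq2$.*

The first attributes are unrestricted in ii). Combining the four theorems gives an exact criterion.

**Corollary 5:** *Suppose that Assumptions 1 and 2 hold and $X$ is bounded. The distribution of $W$ is identified among structures that have $\psi$-tails and satisfy Assumption 3 (Assumption 4 for multinomial choice) if and only if $I(\psi)=\infty$. For $\psi(r)=r^\alpha$ this condition is $\alpha\geq2$. If $\psi(r)=r^2/(\log r)^\gamma$ for large $r$, it is $\gamma\leq1$.*

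When $1<\alpha<2$ every distribution in the class has a moment generating function that is finite everywhere. If the distribution of $\eta_1$ were known and every order were relevant, all moments of $\eta$ would be identified, and so would its distribution. Fixing the distribution of the price coefficient is therefore a substantive restriction in this range, even though $W$ is free of scale.

The constructions use two random scales $S$ and $\tilde S$ with thin tails. The disturbance is divided by $\tilde S$ in the first structure and by $S$ in the second. We choose it so that the data depend only on the characteristic functions of $\tilde S\eta$ and $S\tilde\eta$ at low frequencies. We assign the desired willingness to pay to agents whose coefficients are small relative to the disturbance, which leaves a small discrepancy between the two structures. We then cancel that discrepancy exactly by adding a group of agents to each population. Theorems 1 and 2 also allow agents with small coefficients. It is the exact cancellation that becomes possible when $I(\psi)<\infty$.

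The exponent two arises because both structures contribute to the product in equation (2.1). This becomes clear when they are allowed different tails. For tail functions $\psi$ and $\tilde\psi$ let
$$
h(s):=\inf_{r>0}\{\psi(r)+\tilde\psi(s/r)\},\qquad I(\psi,\tilde\psi):=\int_1^\infty h(s)s^{-2}ds. \tag{4.1}
$$

**Theorem 6:** *Require $\psi$-tails of the first structure and $\tilde\psi$-tails of the second. If $I(\psi,\tilde\psi)=\infty$, then under the other conditions of Theorem 1 or 2 observational equivalence implies that $W$ and $\tilde W$ have the same distribution. If $I(\psi,\tilde\psi)<\infty$, then the conclusions of Theorems 3 and 4 hold. For $\psi(r)=r^\alpha$ and $\tilde\psi(r)=r^{\tilde\alpha}$, the first case occurs if and only if*
$$
1/\alpha+1/\tilde\alpha\leq1 .
$$

## 5. Panel Data

Suppose that the agent chooses in $T$ periods, with $U_{jt}=\eta'X_t^j+v_{jt}$. Let $\mathbf{X}=(X_1,\ldots,X_T)$ and $\mathbf{v}_t=(v_{1t},\ldots,v_{Jt})$. We take $\mathbf{X}$, $\eta$, and $(\mathbf{v}_1,\ldots,\mathbf{v}_T)$ to be mutually independent. When the distribution of $\mathbf{v}_t$ does not depend on $t$, this is a favorable special case of the time stationary model of CFN, with constant tastes and no endogeneity. Even here the threshold does not move.

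**Theorem 7:** *For every fixed $T$, the two structures in Theorem 4 can be chosen with disturbances that are exchangeable over time, and so that the joint distribution of the rankings in the $T$ periods is the same whenever the bound in ii) holds in each period.*

In this example the disturbances are dependent over time through their common scale. Some dependence is needed, because serial independence reveals the missing scale factors.

**Theorem 8:** *Suppose that $T=2$, $\mathbf{X}$ satisfies Assumption 2, and $\int_1^\infty\psi(r)r^{-2}dr=\infty$. Consider structures that have $\psi$-tails, satisfy both (a) and (b) of Assumption 4, and have $\mathbf{v}_1$ and $\mathbf{v}_2$ i.i.d. Among these structures the joint choice probabilities identify the distribution of $\eta/\mathrm{E}[\eta_1]$.*

## 6. Conclusion

Under our support, smoothness, and relevance conditions, the moments up to scale obtained by CFN determine the distribution of willingness to pay when coefficients are known to be sub-Gaussian. With bounded attributes, no other use of the choice probabilities gives identification over a tail class that fails the integral test. The counterexamples rely on specially constructed random scales. We have not characterized which individual structures with thicker tails remain identified, and we have not considered estimation.

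## 7. Appendix: Proofs of Theorems

We prove Theorems 1–4 and 7 for a pair of tail functions, with $\psi$-tails for $\eta$ and $\tilde\psi$-tails for $\tilde\eta$. Let $h$ be as in equation (4.1), with $h(0):=0$. The function $h(e^u)$ is the infimal convolution of two nonnegative, nondecreasing, convex functions, and so has these properties. Also $h(s)\geq\min\{\psi(\sqrt s),\tilde\psi(\sqrt s)\}$. Hence $h$ is a tail function. If $\tilde\psi=\psi$, convexity gives $h(s)=2\psi(\sqrt s)$ for $s>0$, so that $I(\psi,\psi)=4I(\psi)$. The letter $C$ denotes a finite constant that may differ between uses.

We use Carleman's theorem: a distribution on $\mathbb{R}$ whose moments $m_k$ satisfy $\sum_km_{2k}^{-1/(2k)}=\infty$ is the only one with those moments. The following consequence is known (see de Jeu, 2003). We include a proof for completeness.

**Lemma A1:** *If $h$ is a tail function with $\int_1^\infty h(s)s^{-2}ds=\infty$, and the scalar $R$ has $h$-tails, then the distribution of $R$ is determined by its moments.*

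**Proof:** Let $\phi(u)=h(e^u)$, with right derivative $\phi'$, and let $u_k=\inf\{u\geq0:\phi'(u)\geq k\}<\infty$. On $u\geq0$ the function $ku-\phi(u)$ is maximized at $u_k$. Hence $s^k\leq e^{ku_k}e^{h(s)}$ for all $s\geq0$, and $\mathrm{E}[|cR|^k]\leq Ce^{ku_k}$ for some $c>0$. By Tonelli's theorem,
$$
\sum_{k\geq1}e^{-u_k}=\int_0^\infty e^{-u}\,\#\{k:u_k\leq u\}\,du\geq\int_0^\infty e^{-u}\{\phi'(u)-1\}du=\int_1^\infty\frac{h(s)}{s^2}ds-h(1)-1=\infty .
$$
The terms are nonincreasing, so the sum over even $k$ also diverges. Carleman's theorem applies. *Q.E.D.*

**Proof of Theorems 1 and 2:** Suppose that $I(\psi,\tilde\psi)=\infty$, and take two observationally equivalent structures. Their choice probabilities are infinitely differentiable by dominated convergence. By Assumption 2 all their derivatives agree at zero, so the same orders are relevant for both. If either structure satisfies (b), then both do. Otherwise both satisfy (a).

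Let $k$ be relevant, and choose $j,l_1,\ldots,l_k$ such that the derivative of $P_j$ with respect to $x_1^{l_1},\ldots,x_1^{l_k}$ is nonzero at zero. Let $c_k=\partial_{u_{l_1}}\cdots\partial_{u_{l_k}}p_j(0)$. Setting $x^l=s_l\theta$ and differentiating with respect to $s_{l_1},\ldots,s_{l_k}$ at zero gives
$$
c_k\mathrm{E}[(\theta'\eta)^k]=\tilde c_k\mathrm{E}[(\theta'\tilde\eta)^k]\quad\text{for all }\theta. \tag{7.1}
$$
For binary choice the same equation holds with $c_k=G^{(k)}(0)$. At $\theta=(1,0,\ldots,0)'$ both sides are nonzero. Dividing by these values and cross multiplying gives equation (2.1).

Take $\eta$ and $\tilde\eta$ independent, and let $Z=\tilde\eta_1\eta$ and $\tilde Z=\eta_1\tilde\eta$. Both have norm at most $\Vert\eta\Vert\Vert\tilde\eta\Vert$. For suitable $c,\tilde c>0$,
$$
\mathrm{E}[\exp h(c\tilde c\Vert\eta\Vert\Vert\tilde\eta\Vert)]\leq\mathrm{E}[\exp\psi(c\Vert\eta\Vert)]\,\mathrm{E}[\exp\tilde\psi(\tilde c\Vert\tilde\eta\Vert)]<\infty .
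$$
Thus Lemma A1 applies to every linear projection of every mixture of the distributions of $\pm Z$ and $\pm\tilde Z$.

In case (b), compare the equal mixture of $Z$ and $-Z$ with the equal mixture of $\tilde Z$ and $-\tilde Z$. Odd moments of their projections vanish, and even moments agree by equation (2.1). By Lemma A1 and the Cramér–Wold theorem the mixtures are equal. The map $z\mapsto(z_2,\ldots,z_d)'/z_1$ sends them to the distributions of $W$ and $\tilde W$.

In case (a), compare the equal mixture of $Z$ and $-\tilde Z$ with the equal mixture of $\tilde Z$ and $-Z$. Even moments of their projections agree trivially, and odd moments vanish by equation (2.1). Again the mixtures are equal. Restricting them to $\{z_1>0\}$ shows that $Z$ and $\tilde Z$ have the same distribution, and hence so do $W$ and $\tilde W$. *Q.E.D.*

For Lemmas A2–A4 we assume that $I(\psi,\tilde\psi)<\infty$. We first construct the random scales. Merge the two sequences $\{\psi(2^m)\}_{m\geq1}$ and $\{\tilde\psi(2^m)\}_{m\geq1}$ into one nondecreasing sequence $\gamma_1\leq\gamma_2\leq\cdots$, keeping the order within each. Let $\mathcal{A}$ be the set of positions taken by the first sequence. Define
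$$
\ell_n:=\lceil\gamma_n\rceil+n,\qquad\lambda_n:=e^{-\ell_n}.
$$
Then $\lambda_n\leq e^{-n}$, $\lambda_{n+1}\leq\lambda_n/e$, and $\sum_{l\geq n}\lambda_l\leq2\lambda_n$. Let $B_n$ be independent Bernoulli variables with $\Pr(B_n=1)=\lambda_n/(1+\lambda_n)$. Only finitely many are nonzero, almost surely. Set
$$
S:=\prod_{n\in\mathcal{A}}2^{B_n},\qquad\tilde S:=\prod_{n\notin\mathcal{A}}2^{B_n}.
$$
Let $\Omega_0=1$ and $\Omega_k=1/(\lambda_1\cdots\lambda_k)$. For $r\geq0$ let $\Omega(r)=\Omega_k$, where $k$ is the least nonnegative integer with $r\leq2^k$. Since $\Omega$ is nondecreasing and at least one,
$$
\Omega(r+s)\leq\Omega(2r)\,\Omega(2s). \tag{7.2}
$$

**Lemma A2:** *The quantities $\sum_n\ell_n2^{-n}$, $\mathrm{E}[e^{\psi(S)}]$, $\mathrm{E}[e^{\tilde\psi(\tilde S)}]$, and $\mathrm{E}[\Omega(S\tilde S/2)]$ are finite.*

**Proof:** Suppose that $i$ of the first $n$ positions belong to $\mathcal{A}$. Then $\psi(2^{i+1})$ and $\tilde\psi(2^{n-i+1})$ both come later in the merged sequence, so both are at least $\gamma_n$. If $r\tilde r=2^{n+2}$, then $r\geq2^{i+1}$ or $\tilde r\geq2^{n-i+1}$. Hence $\gamma_n\leq h(2^{n+2})$. Monotonicity of $h$ gives $\sum_nh(2^n)2^{-n}\leq2I(\psi,\tilde\psi)$, and the first claim follows.

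Let $n(m)\geq m$ be the $m$th element of $\mathcal{A}$, so that $\gamma_{n(m)}=\psi(2^m)$. The event $S=2^m$ requires $B_n=1$ for some $n\geq n(m)$. Its probability is at most $2\lambda_{n(m)}\leq2e^{-\psi(2^m)-m}$. This gives the second claim, and the third follows in the same way.

Finally,
$$
\Pr(S\tilde S=2^k)\leq\sum_{n_1<\cdots<n_k}\lambda_{n_1}\cdots\lambda_{n_k}\leq\prod_{i=1}^k\sum_{n\geq i}\lambda_n\leq2^k/\Omega_k .
$$
Therefore $\mathrm{E}[\Omega(S\tilde S/2)]\leq1+\sum_{k\geq1}2^k\lambda_k<\infty$. *Q.E.D.*

Let $H=\{z\in\mathbb{R}^{d'}:z_1>0\}$, for any $d'\geq1$. For a finite signed measure $\mu$ on $H$ and a positive random variable $R$, define $R\circ\mu$ by
$$
\int f\,d(R\circ\mu)=\mathrm{E}\Big[\int f(Rz)\mu(dz)\Big].
$$
If $\mu$ is the distribution of $\eta$, then $R\circ\mu$ is the distribution of $R\eta$ with $R$ independent of $\eta$. These operations commute, preserve total mass, and do not increase total variation. Write $\Vert\mu\Vert_\Omega=\int\Omega(\Vert z\Vert)\,|\mu|(dz)$.

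**Lemma A3:** *There is $C$ such that, for every signed measure $\kappa$ on $H$ with $\Vert\kappa\Vert_\Omega<\infty$, there are nonnegative measures $a$ and $\tilde a$ on $H$ with*
$$
\tilde S\circ a-S\circ\tilde a=\kappa,\qquad\int e^{\psi(\Vert z\Vert)}a(dz)+\int e^{\tilde\psi(\Vert z\Vert)}\tilde a(dz)\leq C\Vert\kappa\Vert_\Omega .
$$

**Proof:** *Step 1: An interpolation identity.* The probability generating function of $B_l$ is $(1+\lambda_ly)/(1+\lambda_l)$, with root $y_l=-1/\lambda_l$. For $n\leq N$ let
$$
\Pi_n^N(y)=\prod_{l\leq N,\ l\neq n}\frac{1+\lambda_ly}{1+\lambda_l}.
$$
For $0\leq k<N$, Lagrange interpolation at $y_1,\ldots,y_N$ gives
$$
y^k=\sum_{n\leq N}r_{kn}^N\,\Pi_n^N(y),\qquad r_{kn}^N:=y_n^k/\Pi_n^N(y_n). \tag{7.3}
$$
For $l<n$ we have $|1-\lambda_l/\lambda_n|\geq(\lambda_l/\lambda_n)(1-e^{l-n})$. For $l>n$ we have $|1-\lambda_l/\lambda_n|\geq1-e^{n-l}$. With $c_0=\prod_{i\geq1}(1-e^{-i})^2/(1+e^{-i})>0$, it follows that
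$$
|r_{kn}^N|\leq c_0^{-1}\frac{\lambda_n^{\,n-1-k}}{\lambda_1\cdots\lambda_{n-1}}.
$$
The last fraction equals $\Omega_k\prod_{l=k+1}^{n-1}(\lambda_n/\lambda_l)$ if $n>k$, and equals $\Omega_k\prod_{l=n}^{k}(\lambda_l/\lambda_n)$ if $n\leq k$. In both cases
$$
|r_{kn}^N|\leq c_0^{-1}\Omega_k\,e^{1-|n-k|}. \tag{7.4}
$$
As $N\to\infty$, $r_{kn}^N$ has a limit $r_{kn}$, and $\sum_n|r_{kn}|\leq C\Omega_k$. The coefficients of $\Pi_n^N$ form the distribution of $\sum_{l\leq N,l\neq n}B_l$, which converges in total variation to that of $\sum_{l\neq n}B_l$. By equations (7.3) and (7.4) and dominated convergence, the point mass at $k$ is
$$
\delta_k=\sum_nr_{kn}\,\mathrm{Law}\Big(\sum_{l\neq n}B_l\Big).
$$
Let $S_n=S2^{-B_n}$ for $n\in\mathcal{A}$, and $\tilde S_n=\tilde S2^{-B_n}$ for $n\notin\mathcal{A}$. The last display implies that, for every finite signed measure $\mu$,
$$
2^k\circ\mu=\tilde S\circ\sum_{n\in\mathcal{A}}r_{kn}\,(S_n\circ\mu)+S\circ\sum_{n\notin\mathcal{A}}r_{kn}\,(\tilde S_n\circ\mu). \tag{7.5}
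$$

*Step 2: A signed solution.* Let $\kappa_0$ be the restriction of $\kappa$ to $\Vert z\Vert\leq1$. For $k\geq1$ let $\kappa_k$ be the image under $z\mapsto2^{-k}z$ of the restriction of $\kappa$ to $2^{k-1}<\Vert z\Vert\leq2^k$. Each $\kappa_k$ is concentrated on the unit ball, $\kappa=\sum_k2^k\circ\kappa_k$, and $\sum_k\Omega_k|\kappa_k|(H)=\Vert\kappa\Vert_\Omega$. Define
$$
\mu_n=\sum_kr_{kn}\kappa_k,\qquad\bar\mu=\sum_n|\mu_n|,\qquad\beta=\sum_{n\in\mathcal{A}}S_n\circ\mu_n,\qquad\tilde\beta=\sum_{n\notin\mathcal{A}}\tilde S_n\circ\mu_n .
$$
All sums converge absolutely in total variation. The measure $\bar\mu$ is concentrated on the unit ball and has mass at most $C\Vert\kappa\Vert_\Omega$. Applying equation (7.5) to each $\kappa_k$ and summing gives $\kappa=\tilde S\circ\beta+S\circ\tilde\beta$.

*Step 3: Positivity and tails.* Since $\Pr(B_n=0)\geq1/2$, we have $S_n\circ\mu\leq2(S\circ\mu)$ for $\mu\geq0$, and similarly for $\tilde S_n$. Hence $|\beta|\leq2(S\circ\bar\mu)$ and $|\tilde\beta|\leq2(\tilde S\circ\bar\mu)$. Set
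$$
a=2(S\circ\bar\mu)+\beta,\qquad\tilde a=2(\tilde S\circ\bar\mu)-\tilde\beta .
$$
Then $0\leq a\leq4(S\circ\bar\mu)$ and $0\leq\tilde a\leq4(\tilde S\circ\bar\mu)$. The terms in $\bar\mu$ cancel from $\tilde S\circ a-S\circ\tilde a$, which therefore equals $\kappa$. Finally $\int e^{\psi(\Vert z\Vert)}a(dz)\leq4\bar\mu(H)\mathrm{E}[e^{\psi(S)}]$, and similarly for $\tilde a$. Lemma A2 gives the bound. *Q.E.D.*

**Lemma A4:** *For each $d'\geq1$ there is an even, continuous, integrable $K:\mathbb{R}^{d'}\to\mathbb{R}$ with $\int e^{i\xi'y}K(y)dy=1$ for $\Vert\xi\Vert\leq1$, such that*
$$
\omega(r):=\sup_{\Vert b\Vert,\Vert\tilde b\Vert\leq r}\int\Omega(\max\{r,\Vert y\Vert\})\,|K(y-b)-K(y-\tilde b)|\,dy
$$
*satisfies $\mathrm{E}[\omega(\tau S\tilde S)]\to0$ as $\tau\downarrow0$.*

**Proof:** Let $\zeta$ be a sum of independent uniform variables: one on $[-1,1]$ and, for each $n$, $\ell_n$ of them on $[-2^{4-n},2^{4-n}]$. By Lemma A2, $|\zeta|\leq\sigma$ for a constant $\sigma$. Its characteristic function is
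$$
\chi(y)=\frac{\sin y}{y}\prod_n\Big(\frac{\sin(2^{4-n}y)}{2^{4-n}y}\Big)^{\ell_n}.
$$
Now $\log\Omega(2|y|)$ is the sum of $\ell_n$ over those $n$ with $|y|>2^{n-2}$. For these $n$ the fraction in parentheses is less than $1/e$ in absolute value. Hence $|\chi(y)|\leq\min\{1,1/|y|\}/\Omega(2|y|)$.

The function $K_1(y)=\chi(y)\sin((\sigma+1)y)/(\pi y)$ is integrable. It is the inverse Fourier transform of the continuous, compactly supported function $s\mapsto\Pr(|s-\zeta|\leq\sigma+1)$, which equals one on $[-1,1]$. Thus $K(y)=\prod_iK_1(y_i)$ has the required Fourier transform, and
$$
\Omega(2\Vert y\Vert)\,|K(y)|\leq C\prod_i(1+y_i^2)^{-1}. \tag{7.6}
$$
By a change of variables and equations (7.2) and (7.6),
$$
\omega(r)\leq2\int\Omega(\Vert y\Vert+r)|K(y)|dy\leq C\,\Omega(2r).
$$
For $r\leq1$ the weight in $\omega(r)$ is $\Omega(\Vert y\Vert)$. Also, uniformly in $\Vert b\Vert\leq1$,
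$$
\Omega(\Vert y\Vert)|K(y-b)|\leq\Omega(2)\,\Omega(2\Vert y-b\Vert)|K(y-b)|\leq C\prod_i(1+y_i^2)^{-1}.
$$
Continuity of $K$ and dominated convergence give $\omega(r)\to0$ as $r\downarrow0$. The function $\omega$ is nondecreasing, hence measurable, and for $\tau\leq1/4$ we have $\omega(\tau S\tilde S)\leq C\,\Omega(S\tilde S/2)$. The conclusion follows from Lemma A2 and dominated convergence. *Q.E.D.*

Both counterexamples use the same basic disturbance. Let $\varphi_0$ be the convolution with itself of a nonzero, even, nonnegative, smooth function supported on $[-1/2,1/2]$, normalized so that $\varphi_0(0)=1$. Its Fourier transform is nonnegative, so $\varphi_0$ is the characteristic function of a symmetric, continuously distributed variable $\rho$. The CDF of $\rho$ is
$$
G_0(u)=\frac12+\frac1\pi\int_0^1\varphi_0(s)\frac{\sin(su)}{s}ds. \tag{7.7}
$$
All derivatives of $G_0$ are bounded by one. Its odd derivatives at zero are nonzero because $\varphi_0\geq0$.

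**Proof of Theorem 3:** We apply Lemmas A3 and A4 with $d'=1$. Call a pair $(A,\tilde A)$ of finite nonnegative measures on $(0,\infty)$ *matched* if
$$
\int\sin(sr)\,(\tilde S\circ A)(dr)=\int\sin(sr)\,(S\circ\tilde A)(dr)\quad\text{for all }|s|\leq1 .
$$
Nonnegative combinations of matched pairs are matched.

*Step 1: Matched pairs with very different masses.* For $\tau\leq1/4$ let $V=\tau S\tilde S$, and let $\kappa_\tau$ have density $\mathrm{E}[K(y-V)-K(y+V)]$ on $y>0$. Since $K$ is even, for $|s|\leq1$,
$$
\int\sin(sy)\,\kappa_\tau(dy)=\mathrm{E}\Big[\int_{\mathbb{R}}\sin(sy)K(y-V)dy\Big]=\mathrm{E}[\sin(sV)].
$$
Also $\Vert\kappa_\tau\Vert_\Omega\leq\mathrm{E}[\omega(V)]\to0$ as $\tau\downarrow0$. Let $(a_1,\tilde a_1)$ and $(a_2,\tilde a_2)$ be given by Lemma A3 for $-\kappa_\tau$ and $\kappa_\tau$, respectively. Define
$$
(A_1,\tilde A_1)=(S\circ\delta_\tau+a_1,\ \tilde a_1),\qquad(A_2,\tilde A_2)=(a_2,\ \tilde S\circ\delta_\tau+\tilde a_2).
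$$
Both pairs are matched, because $\tilde S\circ A_i-S\circ\tilde A_i=\pm\{\mathrm{Law}(V)-\kappa_\tau\}$.

For each integer $n\geq2$ choose $\tau$ so that the bound in Lemma A3 is at most $1/n$. The masses $(m_i,\tilde m_i)$ of the two pairs then satisfy $m_1,\tilde m_2\geq1$ and $\tilde m_1,m_2\leq1/n$. Moreover $\int e^{\psi}dA_i$ and $\int e^{\tilde\psi}d\tilde A_i$ are bounded by a constant $C_0$ that does not depend on $n$.

*Step 2: The coefficients.* Let $\bar Q=(Q+\tilde Q)/2$. By mutual absolute continuity, the densities $q$ and $\tilde q$ of $Q$ and $\tilde Q$ with respect to $\bar Q$ can be taken to lie in $(0,2)$. For each $w\in\mathbb{R}^{d-1}$, use the two pairs from Step 1 for the least $n\geq2$ with $1/n<\tilde q(w)/q(w)<n$. Since $\tilde m_1/m_1\leq1/n$ and $m_2/\tilde m_2\leq1/n$, there are unique $b_1(w),b_2(w)\geq0$ with
$$
(q(w),\tilde q(w))=b_1(w)(m_1,\tilde m_1)+b_2(w)(m_2,\tilde m_2).
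$$
These weights are measurable in $w$ and are at most two. Let $(A_w,\tilde A_w)$ be the same combination of the two pairs. It is matched, has masses $(q(w),\tilde q(w))$, and has tail integrals at most $4C_0$.

Let $\theta(w)=(1,w')'/(1+\sum_l|w_l|)$. Draw $(W,R)$ from $\bar Q(dw)A_w(dr)$ and set $\eta=R\,\theta(W)$. Define $\tilde\eta$ in the same way from $\tilde A_w$. The first components are positive, and the coefficient ratios have distributions $Q$ and $\tilde Q$. The tail conditions hold because $\Vert\theta(w)\Vert\leq1$. For $\Vert\xi\Vert\leq1$ we have $|\xi'\theta(w)|\leq1$. Integrating the matching condition over $\bar Q$ therefore gives
$$
\mathrm{E}[\sin(\xi'\tilde S\eta)]=\mathrm{E}[\sin(\xi'S\tilde\eta)],\qquad\Vert\xi\Vert\leq1, \tag{7.8}
$$
where $S$ and $\tilde S$ are drawn independently of the coefficients.

*Step 3: The disturbances.* With $\rho$ independent of everything else, let $v=M\rho/\tilde S$ and $\tilde v=M\rho/S$. Then $G(u)=\mathrm{E}[G_0(\tilde Su/M)]$ has bounded derivatives of every order, because $\tilde S$ has all moments. For odd $k$,
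$$
\partial_{x_1}^kP(0)=M^{-k}G_0^{(k)}(0)\,\mathrm{E}[\tilde S^k]\,\mathrm{E}[\eta_1^k]\neq0 .
$$
The same holds for the second structure, so both satisfy Assumption 3(a). By equation (7.7) and Fubini's theorem,
$$
P(x)=\frac12+\frac1\pi\int_0^1\frac{\varphi_0(s)}{s}\,\mathrm{E}[\sin(s\,x'\tilde S\eta/M)]\,ds .
$$
The same formula gives $\tilde P(x)$ with $S\tilde\eta$ in place of $\tilde S\eta$. By equation (7.8) the two are equal for $\Vert x\Vert\leq M$. *Q.E.D.*

**Proof of Theorems 4 and 7:** Theorem 4 is the case $T=1$.

*Step 1: The coefficients.* Choose bounded random vectors $W_0$ and $\tilde W_0$, independent of $(S,\tilde S)$, whose distributions are within $\epsilon/2$ of $Q$ and $\tilde Q$. Let $M_0\geq1$ bound their norms. For $\tau\leq1/4$ let $\nu$ and $\tilde\nu$ be the distributions of $\tau(1,W_0')'/M_0$ and $\tau(1,\tilde W_0')'/M_0$. Set $\Delta=(S\tilde S)\circ(\nu-\tilde\nu)$ and $V=\tau S\tilde S/M_0$.

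Take $K$ from Lemma A4 with $d'=d-1$. Define a signed measure $\kappa$ on $H\subset\mathbb{R}^d$ by
$$
\int f\,d\kappa=-\mathrm{E}\Big[\int f(V,y)\{K(y-VW_0)-K(y-V\tilde W_0)\}dy\Big].
$$
It has total mass zero, and $\Vert\kappa\Vert_\Omega\leq\mathrm{E}[\omega(\tau S\tilde S)]\to0$ as $\tau\downarrow0$. Write hats for Fourier transforms and $\xi_{-1}=(\xi_2,\ldots,\xi_d)'$. Then $\hat\kappa(\xi)=-\hat\Delta(\xi)\hat K(\xi_{-1})$, so $\hat\Delta+\hat\kappa$ vanishes wherever $\Vert\xi_{-1}\Vert\leq1$.

Let $(a,\tilde a)$ be given by Lemma A3 for $\kappa$. These measures have the same mass $m$, and $m<\epsilon/2$ for small $\tau$. Let $\eta$ and $\tilde\eta$ have distributions
$$
F=\frac{S\circ\nu+a}{1+m},\qquad\tilde F=\frac{\tilde S\circ\tilde\nu+\tilde a}{1+m}.
$$
Both are concentrated on $H$, and they have the required tails by Lemmas A2 and A3. Rescaling does not change ratios, so conclusion i) holds. Also $\tilde S\circ F-S\circ\tilde F=(\Delta+\kappa)/(1+m)$. With $S$ and $\tilde S$ drawn independently of the coefficients, this gives
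$$
\mathrm{E}[e^{i\xi'\tilde S\eta}]=\mathrm{E}[e^{i\xi'S\tilde\eta}]\quad\text{for all }\xi_1\in\mathbb{R},\ \Vert\xi_{-1}\Vert\leq1. \tag{7.9}
$$

*Step 2: The disturbances.* Let $\rho_{jt}$ be independent copies of $\rho$, independent of everything else. Let $L=JTM$, and let $b$ be a constant chosen in Step 3. Set
$$
e_{jt}=L\{\rho_{jt}+b\,1(j=1)\},\qquad v_{jt}=e_{jt}/\tilde S,\qquad\tilde v_{jt}=e_{jt}/S .
$$
These disturbances have a joint density and are exchangeable over time. The rankings in the first structure are those of the array $\tilde SU_{jt}=(\tilde S\eta)'x_t^j+e_{jt}$. Its characteristic function at $(s_{jt})$ is
$$
\mathrm{E}[e^{i\xi'\tilde S\eta}]\;e^{iLb\sum_ts_{1t}}\prod_{j,t}\varphi_0(Ls_{jt}),\qquad\xi=\sum_{j,t}s_{jt}x_t^j .
$$
The product vanishes unless every $|s_{jt}|\leq1/L$, and in that case $\Vert\xi_{-1}\Vert\leq1$. By equation (7.9) the arrays $(\tilde SU_{jt})$ and $(S\tilde U_{jt})$ have the same distribution. Hence so do the rankings.

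*Step 3: Smoothness and relevance.* Let $\pi_j(u)=\mathrm{E}[\prod_{l\neq j}G_0(\rho+u_j-u_l)]$ be the choice probabilities for i.i.d. disturbances distributed as $\rho$. They have bounded derivatives of every order. So does
$$
p_j(u)=\mathrm{E}[\pi_j(\tilde Su/L+(b,0,\ldots,0))].
$$
The function $g(b)=\pi_1(b,0,\ldots,0)=\mathrm{E}[G_0(b-\max_{l\geq2}\rho_{l1})]$ has all derivatives bounded by one, so it is analytic. It is bounded and nonconstant, so none of its derivatives vanishes identically. Choose $b$ outside the countable set of their zeros. For every $k\geq1$, the $k$th derivative of $P_1$ with respect to $x_1^1$ at zero is then
$$
L^{-k}g^{(k)}(b)\,\mathrm{E}[\tilde S^k]\,\mathrm{E}[\eta_1^k]\neq0 .
$$
The same argument applies to the second structure. *Q.E.D.*

**Proof of Corollary 5:** Sufficiency follows from Theorems 1 and 2. For necessity, use Theorem 3 with $Q\neq\tilde Q$, or Theorem 4 with two different point masses and $\epsilon<1/2$. The special cases follow by evaluating $I(\psi)$. *Q.E.D.*

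**Proof of Theorem 6:** The proofs above were given for a pair of tail functions. For powers, minimization gives $h(s)=Cs^{\alpha\tilde\alpha/(\alpha+\tilde\alpha)}$ with $C>0$. The integral diverges exactly when this exponent is at least one. *Q.E.D.*

**Proof of Theorem 8:** Let $m_k=\mathrm{E}[\eta_1^k]>0$. For each $k\geq1$ choose a nonzero derivative as in the proof of Theorem 2, so that $c_km_k\neq0$ is identified. By serial independence, the probability of choosing $j$ in the first period and $l$ in the second is
$$
\mathrm{E}[p_j(\eta'x_1^1,\ldots,\eta'x_1^J)\,p_l(\eta'x_2^1,\ldots,\eta'x_2^J)],
$$
where subscripts on $x$ denote periods. Apply the chosen derivative of order $k$ in the first period and that of order one in the second, with the corresponding $j$ and $l$. At zero this identifies $c_kc_1m_{k+1}$. Dividing by $(c_km_k)(c_1m_1)$ identifies $m_{k+1}/(m_km_1)$, and by induction $m_k/m_1^k$. Equation (7.1) identifies $\mathrm{E}[(\theta'\eta)^k]/m_k$. Hence all moments of $\theta'\eta/m_1$ are identified. Lemma A1 with $h=\psi$ and the Cramér–Wold theorem complete the proof. *Q.E.D.*
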